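# Short Proofs for the Teaching Complexity of Linear Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Simon and Zilles showed that the cofinite linear subsets of $\mathbb N_0$ with constant 0 and at most $k$ periods have teaching dimension $0,3,5$ for $k=1,2,3$, and infinite teaching dimension for $k\ge5$. This note gives a short, self-contained proof. The upper bound for three periods comes from a single exchange argument. The infinite case is read off from the numbers written $100,101,110,111$ in base $d$. We also give brief proofs of their one-dimensional theorems on recursive teaching, and show that the recursive teaching dimension of the cofinite class, which they placed in $\{k-1,k\}$, is $k$ for all $k\ge2$.

## 1 Introduction

Starting from a constant and repeatedly adding members of a finite set of periods produces a *linear set*. Such sets enter formal language theory through Parikh's theorem [12]. Gao, Simon and Zilles [4] asked how many labelled examples are needed to teach them, as measured by the *teaching dimension* (TD) [6, 15] and the *recursive teaching dimension* (RTD) [17]. Their paper has several theorems. We take as the main one their determination of the TD of the cofinite classes [4, Theorem 14], which is Theorem 4 below.

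The framework of [4] describes teaching sets through the extremal elements of a partial order induced by the periods. The two substantial cases of the theorem, $k=3$ and $k\ge5$, are stated there with their proofs left out because of length. Our comparisons and theorem numbers refer to this conference text, as the journal version was not available to us.

The closest other work concerns *pseudo-Frobenius numbers* of numerical semigroups (see [13, 16]). With three generators there are at most two of them. This follows from Herzog's structure theorem [7] and was also proved by Fröberg, Gottlieb and Häggkvist [3, Theorem 11]. With four generators there can be arbitrarily many, as shown by Backelin [3, p. 75] and by Cavaliere and Niesi [2].

Our proof assumes none of these results, and it needs neither the partial order nor any formula for a Frobenius number. For three periods, we compare three representations and make one exchange, without classifying the relations among the periods. For $k\ge5$, we use a variant of the families in [1, 2], chosen so that a long run of missing numbers is visible in base $d$. Its full set of pseudo-Frobenius numbers never has to be found.

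Section 3 contains the whole proof of the main theorem. Sections 4 and 5 treat the remaining one-dimensional theorems of [4].

## 2 Preliminaries

### 2.1 Linear Sets

For a finite set $P$ of positive integers, called *periods*, $\langle P\rangle$ is the set of their linear combinations with coefficients in $\mathbb N_0=\{0,1,2,\dots\}$. Such a combination is a *representation* of its value. We consider the following classes from [4].

- $\mathrm{LINSET}_k$ consists of the sets $\langle P\rangle$ with $1\le|P|\le k$, and $\mathrm{LINSET}=\bigcup_k\mathrm{LINSET}_k$.
- $\mathrm{CF}_k$ (called CF–LINSET$_k$ in [4]) consists of the members of $\mathrm{LINSET}_k$ with $\gcd P=1$.
- $\mathrm{NE}_k$ (called NE–LINSET$_k$ in [4]) consists of the sets $c+\langle P\rangle$ with $c\in\mathbb N_0$, $|P|\le k$ and $\sum_{p\in P}p\le c$.

Division with remainder shows that $\langle s,s+1\rangle$ contains all integers $x\ge s^2$. If $\gcd P=1$, Bézout's identity puts two consecutive integers in $\langle P\rangle$, which is therefore cofinite. By scaling, every $L\in\mathrm{LINSET}$ contains all large multiples of $\gcd L$.

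### 2.2 Teaching Dimension and Recursive Teaching Dimension

A *sample* is a set of elements of $\mathbb N_0$, each labelled positive or negative. A set is *consistent* with it if it contains the positive examples and avoids the negative ones. A *teaching set* for $L$ in a class $\mathcal L$ is a sample whose only consistent member of $\mathcal L$ is $L$. The supremum over $L\in\mathcal L$ of the least size of a teaching set is $\mathrm{TD}(\mathcal L)$. We will use an immediate consequence of the definition:

$(*)$ If $L$ has $n$ proper supersets in $\mathcal L$, any two of which intersect in $L$, then every teaching set for $L$ has at least $n$ negative examples.

The remaining definitions are needed only after Section 3. A *scheme* for $\mathcal L$ gives each $L\in\mathcal L$ a rank in $\mathbb N_0$ and a finite sample consistent with $L$, so that every other member consistent with that sample has smaller rank. Its *order* is the supremum of the sample sizes. Then $\mathrm{RTD}(\mathcal L)$ is the least order of a scheme, and $\mathrm{RTD}^+(\mathcal L)$ is the least order of a scheme with only positive examples. The value is $\infty$ if there is no such scheme. For $\mathrm{RTD}(\mathcal F,\mathcal L)$, only a subclass containing $\mathcal F$ needs ranks and samples, and the other members count as having infinite rank. Schemes restrict to subclasses, so RTD and RTD$^+$ are monotonic.

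Grouping by rank gives the teaching sequences of [4], and conversely. Their convention that all members of a block need equally many examples is harmless. If $m$ examples suffice, split the block by removing, for $e=m,\dots,0$ in turn, the members that need exactly $e$ examples at that point.

## 3 Cofinite Linear Subsets of $\mathbb N_0$ With Constant 0

For $L=\langle P\rangle\in\mathrm{LINSET}$, let $\mathrm{PF}(L)$ be the set of positive multiples $f$ of $\gcd L$ such that
$$f\notin L,\qquad f+x\in L\ \text{ for all } x\in L\setminus\{0\}.$$
These are the pseudo-Frobenius numbers of $L$. Since they lie outside $L$:

(a) No two distinct elements of $\mathrm{PF}(L)$ differ by an element of $L$.

(b) If $f\in\mathrm{PF}(L)$ and $p\in P$, then no representation of $f+p$ uses $p$.

Let $T(P)$ be the sample that labels $P$ positive and $\mathrm{PF}(L)$ negative. The first lemma applies a standard maximality argument for numerical semigroups [13].

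**Lemma 1.** *If $H\in\mathrm{LINSET}$ is consistent with $T(P)$ and $H\ne L$, then $\gcd H<\gcd L$. In particular, $T(P)$ is a teaching set for $L$ when $\gcd L=1$.*

*Proof.* We have $H\supsetneq L$, so $\gcd H\le\gcd L$. If equality holds, then $H\setminus L$ is finite. Its largest element belongs to $\mathrm{PF}(L)$, because $H$ is closed under addition. This contradicts consistency. ∎

The next statement is the classical bound of [3, 7]. Its proof combines the familiar staircase picture of representations with the device of writing $f+p$ in terms of the other periods for each $p$, as in Moscariello's row factorisations [11].

**Lemma 2.** *If $|P|\le3$, then $|\mathrm{PF}(L)|\le|P|-1$.*

*Proof.* If $|P|=1$, then $\mathrm{PF}(L)$ is empty. If $P=\{a,b\}$, then by (b) each $f+a$ with $f\in\mathrm{PF}(L)$ is a multiple of $b$, so by (a) there is at most one such $f$.

Let $P=\{a,b,c\}$. For each $f\in\mathrm{PF}(L)$, use (b) to choose a representation
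$$f+a=yb+zc$$
with $y$ least. By (a), the pairs $(y,z)$ are pairwise incomparable in the coordinatewise order. Suppose there are three of them, and let $f$ correspond to the middle one. Then another has a larger $y$, and another has a larger $z$. By (b) there are representations
$$f+b=sa+vc,\qquad f+c=ta+ub.$$

If $v\ge z$, then $(y+1)b-a=sa+(v-z)c\in L$. This puts the element $y'b+z'c-a$ of $\mathrm{PF}(L)$ with $y'>y$ into $L$, which is impossible. So $v<z$, and symmetrically $u<y$.

Both $sa+(v+1)c$ and $ta+(u+1)b$ equal $f+b+c$. Exchanging one for the other in $f+a=yb+zc$, in either direction, gives
$$\begin{aligned}f+a&=(s-t)a+(y-u-1)b+(z+v+1)c\\&=(t-s)a+(y+u+1)b+(z-v-1)c.\end{aligned}$$
All coefficients of $b$ and $c$ here are nonnegative, so (b) forces $s=t$. The first line now contradicts the minimality of $y$. ∎

For positive examples we use the large-prime argument from the proof of [4, Theorem 15].

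**Lemma 3.** *Let $k\ge2$ and $L\in\mathrm{CF}_k\setminus\mathrm{CF}_{k-1}$. Every $X\subseteq L$ with $|X|<k$ lies in a proper subset of $L$ that belongs to $\mathrm{CF}_k$. Hence every teaching set for $L$ in $\mathrm{CF}_k$ has at least $k$ positive examples.*

*Proof.* We may assume that $X$ is nonempty and $0\notin X$. Take a prime $q\in L$ larger than all elements of $X$ and all periods of $L$. Then $\langle X\cup\{q\}\rangle$ is a subset of $L$ in $\mathrm{CF}_k$. If it contained the periods of $L$, they would already lie in $\langle X\rangle$, giving $L=\langle X\rangle\in\mathrm{CF}_{k-1}$. ∎

**Theorem 4** ([4, Theorem 14]).

(I) $\mathrm{TD}(\mathrm{CF}_1)=0$.

(II) $\mathrm{TD}(\mathrm{CF}_2)=3$.

(III) $\mathrm{TD}(\mathrm{CF}_3)=5$.

(IV) $\mathrm{TD}(\mathrm{CF}_k)=\infty$ *for every* $k\ge5$.

*Proof. Assertion (I).* The only member of $\mathrm{CF}_1$ is $\mathbb N_0$.

*Assertions (II) and (III).* Lemmas 1 and 2 give the upper bounds. For the lower bounds, apply Lemma 3 and $(*)$. The set $\langle2,3\rangle$ needs two positive examples, and a negative one to exclude $\mathbb N_0$. The set
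$$L=\langle3,7,8\rangle=\{0,3,6,7,8,9,\dots\}$$
needs three positive examples. It also needs two negative ones, because $L\cup\{4\}=\langle3,4\rangle$ and $L\cup\{5\}=\langle3,5,7\rangle$.

*Assertion (IV).* For $d\ge3$, put
$$L=\langle d^2,\ d^2+1,\ d^2+d,\ d^2+d+1\rangle,\qquad C=(d-1)d^2.$$
Every integer $x\ge C$ lies in $L$. Indeed, write $x=jd^2+vd+u$ with $0\le u,v\le d-1\le j$. Take $j$ copies of $d^2$, add $d$ to $v$ of them, and add $1$ to $u$ of them.

On the other hand, a sum of at least $d-1$ periods is at least $C$, while a sum of fewer is at most $(d-2)(d^2+d+1)=C-d-2$. So none of the $d$ numbers $C-d,\dots,C-1$ lies in $L$.

Let $x$ be one of these numbers. All positive elements of $L\cup\{x\}$ exceed $d$, so adding any of them to $x$ gives more than $C$. Thus $L\cup\{x\}$ is closed under addition. It is generated by $x$ and the four periods of $L$, so it belongs to $\mathrm{CF}_5$. By $(*)$, $\mathrm{TD}(\mathrm{CF}_k)\ge d$ for all $k\ge5$, and $d$ was arbitrary. ∎

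For example, $\langle100,101,110,111\rangle$ contains every integer from $900$ on, and each of $890,\dots,899$ must be shown as a negative example.

## 4 Recursive Teaching of Linear Subsets of $\mathbb N_0$ With Constant 0

Lemma 1 says that the samples $T(P)$ form a scheme when sets are ranked by their gcd, as they are in [4]. This gives all the upper bounds in the next theorem.

**Theorem 5** ([4, Theorems 13 and 17]).

(I) *If $\mathcal F_n$ consists of the members of $\mathrm{LINSET}$ whose least positive element is at most $n$, then $\mathrm{RTD}(\mathcal F_n,\mathrm{LINSET})\le2n-1$.*

(II) $\mathrm{RTD}^+(\mathrm{LINSET}_1)=\mathrm{RTD}(\mathrm{LINSET}_1)=1$, $\ \mathrm{RTD}(\mathrm{LINSET}_2)=3$, *and* $3\le\mathrm{RTD}(\mathrm{LINSET}_3)\le5$.

(III) $\mathrm{LINSET}_2$ *has no scheme with only positive examples.*

*Proof. Assertion (I).* Let $m\le n$ be the least positive element of $L$. As periods, take $m$ and the least element of $L$ in each nonzero residue class modulo $m$ that meets $L$. The elements of $\mathrm{PF}(L)$ have nonzero residues, which are distinct by (a). Hence $|T(P)|\le2m-1$. Every linear set consistent with $T(P)$ contains $m$, so it lies in $\mathcal F_n$. Lemma 1 finishes the proof.

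*Assertions (II) and (III).* Lemmas 1 and 2 give the upper bounds, with no negative examples for one period. A class with more than one member has RTD at least 1.

Now take any scheme for $\mathrm{LINSET}_2$, and choose $\langle d\rangle$ of least rank subject to $d\ge2$. The sets $H_t=\langle d,td+1\rangle$, $t\ge1$, form a strictly decreasing chain. For large $t$ they are consistent with the sample of $\langle d\rangle$, so they have smaller rank. Three of these therefore share a rank. The sample of the middle one, $H$, must contain a negative example to exclude the larger and a positive example $x\ge2$ to exclude the smaller. This proves (III).

If these were its only examples, then $\langle x\rangle\subsetneq H$ would be consistent with the sample. Its rank would be below that of $H$, contradicting the choice of $d$. So the order is at least 3, and monotonicity extends this to $\mathrm{LINSET}_3$. ∎

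We omit $k=1$ from the next theorem, since the empty sample teaches $\mathrm{CF}_1$. (The value $\mathrm{RTD}^+(\mathrm{CF}_1)=1$ listed in [4] presumes nonempty samples.)

**Theorem 6** ([4, Theorem 15]). *For $k\ge2$, $\mathrm{RTD}^+(\mathrm{CF}_k)=k$ and $\mathrm{RTD}(\mathrm{CF}_k)\in\{k-1,k\}$. Moreover, $\mathrm{RTD}(\mathrm{CF}_2)=2$.*

*Proof.* For the upper bounds, rank $L$ by $|\mathbb N_0\setminus L|$ and present its periods.

In a scheme with only positive examples, no proper subset $H$ of $L$ in the class can contain the sample of $L$. Otherwise each of $H$ and $L$ would have smaller rank than the other. So Lemma 3, applied to $\langle k,\dots,2k-1\rangle$, gives $\mathrm{RTD}^+(\mathrm{CF}_k)\ge k$.

Following [4], consider the sets $\{0,k\}\cup A\cup\{2k,2k+1,\dots\}$ with $A\subseteq\{k+1,\dots,2k-1\}$. Each is generated by one period per residue modulo $k$. One of least rank must be distinguished from the $k-1$ others that differ from it in a single point, so $\mathrm{RTD}(\mathrm{CF}_k)\ge k-1$.

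For $k=2$, take $L\ne\mathbb N_0$ of least rank. One positive example does not suffice, by Lemma 3. One negative example is consistent with $\langle q,q+1\rangle$ for all large $q$. ∎

The remaining gap can be closed by counting, which goes beyond [4]. Bounding the size of a class by its RTD is a known idea (see [14] for a sharper bound). The staircase description of the semigroups containing $\langle a,b\rangle$ appears in work of Kunz and Waldi [9].

**Proposition 7.** *For $k\ge2$, some finite subclass of $\mathrm{CF}_k$ has RTD at least $k$. Hence $\mathrm{RTD}(\mathrm{CF}_k)=k$.*

*Proof.* Let $\mathcal C_M$ be the finite class of members of $\mathrm{CF}_k$ that contain all integers $x\ge M$. In a scheme for $\mathcal C_M$, such integers may be deleted from the samples, and distinct members have distinct samples. So a scheme of order at most $k-1$ forces $|\mathcal C_M|\le(2M+1)^{k-1}$. It suffices to show that $|\mathcal C_M|/M^{k-1}\to\infty$.

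Take a prime $a\ge4k$ and an integer $b>a$ with $a\nmid b$ and $M/2<ab\le M$. Then $\langle a,b\rangle$ contains every $x\ge M$, since $a$ divides $x-jb$ for some $0\le j<a$. Moreover,
$$\pm(jb-ia)\notin\langle a,b\rangle\qquad\text{for }0<i<b,\ 0<j<a.\tag{1}$$
Indeed, a representation $jb-ia=ua+vb$ gives $(j-v)b=(i+u)a>0$, so $a$ divides $j-v$, although $0<j-v<a$. The other sign is symmetric.

Put $r=k-2$. Choose integers $0<i_1<\dots<i_r\le b/4$ and $3a/4\le j_1<\dots<j_r<a$, and set
$$x_t=j_tb-i_ta\in[ab/2,\,ab),\qquad L=\langle a,b,x_1,\dots,x_r\rangle\in\mathcal C_M.$$
By (1), $\langle a,b\rangle$ contains no $x_t$ and no $x_t-x_s$ with $s\ne t$. Also $x_s+x_t\ge ab$ for all $s,t$. So the displayed periods are exactly the positive elements of $L$ that are not sums of two positive elements, and $a,b$ are the two smallest. As $x_t$ determines $j_t$ (modulo $a$) and then $i_t$, different choices give different sets $L$.

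For given $a,b$, the number of choices is
$$\binom{\lfloor a/4\rfloor}{r}\binom{\lfloor b/4\rfloor}{r}\ge\Big(\frac{ab}{64k^2}\Big)^r\ge\Big(\frac{M}{128k^2}\Big)^r.$$
For fixed $a$ and large $M$, there are at least $M/(4a)$ values of $b$. Since the sum of the reciprocals of the primes diverges (Euler),
$$\liminf_{M\to\infty}\frac{|\mathcal C_M|}{M^{k-1}}\ge\frac1{4(128k^2)^r}\sum_{a\ge4k\text{ prime}}\frac1a=\infty.\qquad∎$$

## 5 Linear Subsets of $\mathbb N_0$ With Bounded Period Sums

**Theorem 8** (cf. [4, Theorems 18 and 19]). *For $k\ge1$, $\mathrm{RTD}^+(\mathrm{NE}_k)=k+1$, $\ \mathrm{RTD}(\mathrm{NE}_k)\in\{k,k+1\}$, and $\mathrm{TD}(\mathrm{NE}_k)=\infty$.*

*Proof.* The upper bounds are obtained as in [4]. Only finitely many members have a given constant, so we can list the class by increasing constant, with supersets first when constants agree. The positive examples $\{c\}\cup(c+P)$ then distinguish $c+\langle P\rangle$ from all later members.

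For the lower bound on $\mathrm{RTD}^+$, let $c=4k^3$ and
$$L=c+\langle k,\dots,2k-1\rangle=\{c,c+k,c+k+1,\dots\}.$$
As in Theorem 6, it suffices to place any $X\subseteq L$ with $|X|\le k$ inside a proper subset of $L$ in $\mathrm{NE}_k$. If $c\notin X$, use $c+k+\langle1\rangle$.

Otherwise, start with the at most $k-1$ positive elements of $X-c$. If some are at least $4k^2$, replace all of those by the single pair $2k,2k+1$, which generates them. The resulting set $P$ has at most $k$ elements, all in $[k,4k^2]$. Thus $c+\langle P\rangle\in\mathrm{NE}_k$ and $X\subseteq c+\langle P\rangle\subseteq L$. The last inclusion is proper, because $P$, and hence $\langle P\rangle$, omits one of $k,\dots,2k-1$.

For $k\ge2$, translating the finite class of Proposition 7 by a large constant gives $\mathrm{RTD}(\mathrm{NE}_k)\ge k$. For $k=1$ this bound is trivial.

Finally, let $q$ be a product of $n$ distinct primes (cf. [4, 10]). As $p$ ranges over these primes, any two of the sets $q+\langle q/p\rangle$ intersect in $q+\langle q\rangle$. By $(*)$, $\mathrm{TD}(\mathrm{NE}_k)\ge n$ for every $n$. ∎

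## 6 Conclusion

The main theorem follows from three short lemmas, two small examples and one family in base $d$. Table 1 summarises the values for the cofinite classes.

| Class | TD (Thm 4) | RTD (Prop 7) | RTD$^+$ (Thm 6) |
|---|---|---|---|
| $\mathrm{CF}_2$ | 3 | 2 | 2 |
| $\mathrm{CF}_3$ | 5 | 3 | 3 |
| $\mathrm{CF}_4$ | not determined | 4 | 4 |
| $\mathrm{CF}_k$, $k\ge5$ | $\infty$ | $k$ | $k$ |

**Table 1.** Teaching complexity of the cofinite classes.

We have not revisited the two-dimensional results of [4]. Nor have we settled two questions left open there: the value of $\mathrm{TD}(\mathrm{CF}_4)$, and whether $\mathrm{RTD}(\mathrm{LINSET}_k)$ is finite for $k\ge4$ (see also [5]). Our construction does not reach the first, since adjoining a missing number uses a fifth period. Recent work on semigroups with four generators [8] may be relevant to it.
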